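# Linear Convergence of Derandomized Evolution Strategies: Weaker Assumptions and Matching Bounds on the Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the Simple Evolution Strategy of Decock and Teytaud, which reuses the same mutation vectors at every iteration, on functions that need not be quasi-convex or continuous. For rational mutations, three of their six assumptions suffice for linear convergence. For irrational mutations, we show that all six do not suffice. Repeating the mutations at logarithmically many scales gives an explicit non-asymptotic rate. We apply this to Polyak–Łojasiewicz functions with condition number $\kappa$ in dimension $d$. The best worst-case rate of a rational pattern independent of $\kappa$ is $\kappa^{-\Theta(d)}$. With $N$ directions at $O(\ln(\kappa d))$ scales, the rate is of order $\ln(N/d)/(\kappa d)$, which is optimal over exponentially long horizons.

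## 1 Introduction

Linear convergence of evolution strategies is now well documented when fresh random mutations are drawn at each iteration. For the (1+1)-ES, it is known under conditions on sublevel sets and success probabilities [1], and with explicit rates on strongly convex functions [15]. He [11] recently obtained an expected time $O(d\kappa\ln(1/\epsilon))$ on smooth Polyak–Łojasiewicz (PL) functions. Gissler [9] treats local convergence with recombination.

Much less is known when the mutations are fixed once and for all and only comparisons are used. A quasi-random method with a dedicated step-size rule is analyzed in [4]. For classical pattern search, Torczon [16] proves convergence by a lattice argument, and [8] gives a local linear rate along the subsequence of unsuccessful iterations. The complexity bounds for direct search in [14] use a sufficient decrease test, which needs function values. The closest work is that of Decock and Teytaud [7]. They state linear convergence on non quasi-convex functions under six assumptions, and verify these for quadratics with a very large population. They leave open the dependence of the rate on the conditioning, and the case of moderate populations.

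In this paper we correct and strengthen their theorem, and we address both questions. Section 2 gives the framework. Section 3 proves the main theorem, and shows that the statement of [7] needs an additional hypothesis. Section 4 treats a family containing smooth PL functions and their finite minima. On this family, $d+1$ mutations give linear convergence, and $O(d\ln(\kappa d))$ mutations give a rate of order $1/(\kappa d)$. Section 5 proves lower bounds for both regimes. Section 6 discusses extensions and limitations.

## 2 The Pattern Search Method

We study Alg. 1, taken from [7]. The list $\delta_1,\dots,\delta_k$ is the *pattern*. An offspring is a *success* if it is strictly better than its parent, and we write
$$n(x,\sigma)=\#\{i;\ f(x+\sigma\delta_i)<f(x)\}.$$
A run has *rate at least* $\Gamma$ if $\limsup_t \ln(\|X_t\|)/t\le-\Gamma$, with $\ln 0=-\infty$.

> **Algorithm 1.** The Simple Evolution Strategy.
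>
> Input: $X_1\in\mathbb R^d$, $\sigma_1>0$, $\delta_1,\dots,\delta_k\in\mathbb R^d$, integers $0\le k_1<k_2$.
>
> For $t=1,2,\dots$, form the offspring $X_t+\sigma_t\delta_i$ and let $n=n(X_t,\sigma_t)$.
> - **Halving:** if $n\le k_1$, then $(X_{t+1},\sigma_{t+1})=(X_t,\sigma_t/2)$.
> - **Doubling:** if $n\ge k_2$, then $(X_{t+1},\sigma_{t+1})=(X_t,2\sigma_t)$.
> - **Win:** otherwise, $X_{t+1}$ is the best offspring (the first one in case of a tie), and $\sigma_{t+1}=\sigma_t$.

The convention $k_1\ge1$ of [7] is recovered by listing each mutation twice and using thresholds $2k_1+1$ and $2k_2$. This does not change the run.

### The Objective Function and its Conditioning

As in [7], the optimum is at $0$ and, for some $K',K''>0$,
$$K'\|x\|\le f(x)\le K''\|x\|\quad\text{for all }x.\tag{1}$$
We put $C=K''/K'$. Since Alg. 1 only compares values, the assumptions need only hold for a strictly increasing transform of the objective function.

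### Good Sampling

We use two alternative pairs of assumptions, each required for all $x\ne0$. The first pair concerns the pattern itself. For some $b\ge1$ and all $\sigma>0$,
$$\text{small steps:}\qquad \sigma\le\|x\|/b\ \Rightarrow\ n(x,\sigma)>k_1,\tag{2}$$
$$\text{no cycle:}\qquad n(x,\sigma)\ge k_2\ \Rightarrow\ n(x,2\sigma)>k_1.\tag{3}$$

The second pair concerns a *base* $u_1,\dots,u_N$ of vectors of norm at least $1$. For some $b\ge1$, some integer $\nu\ge1$ and some $\eta\in(0,1)$,
$$\text{small steps:}\qquad 0<s\le\|x\|/b\ \Rightarrow\ \#\{i;\ f(x+su_i)<f(x)\}\ge N/\nu,\tag{4}$$
$$\text{one good scale:}\qquad \exists s_x\ge\|x\|/b,\ \forall s\in[s_x,2s_x],\ \min_i f(x+su_i)\le\eta f(x).\tag{5}$$
The *ladder* on this base is the pattern of the $k=Nm$ vectors $2^ju_i$, $0\le j<m$, with
$$w=\lceil\log_2(2Cb)\rceil,\quad a=(\nu+1)w+1,\quad m=w+\nu(a+1),\quad k_1=Nw,\quad k_2=N(a+1).\tag{6}$$
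Sampling at geometrically spaced radii is an idea we borrow from Gradientless Descent [10]. There the directions are random and the radii follow a preset schedule. Here the counting rule of Alg. 1 has to position the ladder.

### Discussion on Assumptions

Let $l=\|x\|/\sigma$. Besides Eq. 1, the theorem of [7] assumes, for constants $0<\beta_1<\beta_2$ and $2\beta_2\le\beta_3\le\beta_4$:

- (D2) $l\le\beta_1\Rightarrow n\le k_1$;
- (D3) $l\ge\beta_2\Rightarrow n>k_1$;
- (D4) $l\le\beta_3\Rightarrow n<k_2$;
- (D5) $l\ge\beta_4\Rightarrow n\ge k_2$;
- (D6) $\beta_2\le l\le\beta_3\Rightarrow\min_if(x+\sigma\delta_i)\le\eta f(x)$.

We state (D6) as in Eq. 12 of [7], because the range printed in their Eq. 6 is empty.

Each of our pairs follows from two of these five conditions. Eq. 2 is (D3). Eq. 3 follows from (D3) and (D4), since $n\ge k_2$ forces $l>2\beta_2$. Eqs. 4–5 follow from (D3) and (D6), by taking the rescaled nonzero mutations as the base and $\nu=N$.

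Eq. 3 is necessary for convergence from every initial state, since a violation makes $\sigma$ oscillate forever at a fixed $x$. Eq. 2 is a uniform version of another necessary condition, namely that $\sigma$ is not halved forever at a fixed $x\neq0$.

## 3 Mathematical Analysis

**Main Theorem:** *Assume Eq. 1, and let $X_1\ne0$ and $\sigma_1>0$ be arbitrary.*

*(a) Assume Eqs. 2–3, and that $q\delta_i\in\mathbb Z^d$ for some integer $q\ge1$ and all $i$. With $Q=qCb$,*
$$\limsup_{t\to\infty}\frac{\ln\|X_t\|}{t}\le-\frac{\ln2}{M},\qquad M=(4Q+1)^d(4+\log_2Q).\tag{7}$$

*(b) Assume Eqs. 4–5, for a base that need not be rational. With the ladder of Eq. 6, for all $t\ge1$,*
$$f(X_t)\le f(X_1)\,e^{-\Gamma(t-t_0)},\qquad \frac1\Gamma=\frac1{\ln2}+\frac1{\ln(1/\eta)},\tag{8}$$
*where $t_0=2+\big|\lceil\log_2(2f(X_1)/(K'\sigma_1))\rceil-a\big|$.*

**Proof:** The difficulty is that a win may bring an arbitrarily small improvement. In (a) we bound the number of wins by counting lattice points, which makes the argument of [16] quantitative. In (b) we show that the number of successes locates the ladder well enough for every win to include a good scale.

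If some $X_t$ is $0$, the run stays there, so we only consider nonzero iterates.

**Step 1: in case (a), no state is visited twice.** Wins strictly decrease $f$, so there is no win between two visits to the same state $(x,\sigma)$. The run would then be periodic, with both doublings and halvings. Some doubling would be followed immediately by a halving, contradicting Eq. 3.

**Step 2: counting states.** Let *phase $j$* be the set of times $t$ such that $\min_{t'\le t}\sigma_{t'}=s$, where $s=2^{-j}\sigma_1$. During this phase, $X_t\in X_1+(s/q)\mathbb Z^d$.

For $j\ge1$, the phase starts after a halving at some state $(x^*,2s)$, so $\|x^*\|<2bs$ by Eq. 2. By Eq. 1, all later iterates and successes have norm less than $R=2Cbs$. Hence $X_t$ takes at most $(4Q+1)^d$ values in the phase.

A doubling requires a success, and nonzero mutations have norm at least $1/q$. So a doubling requires $\sigma<2qR$. Throughout the phase, $s\le\sigma_t<8Qs$, which leaves at most $4+\log_2Q$ values. By Step 1, phase $j$ lasts at most $M$ iterations. Phase $0$ is finite by the same argument with $R=2C\|X_1\|$.

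Time $t$ therefore belongs to a phase $j\ge t/M-O(1)$, in which $\|X_t\|<2Cb\sigma_12^{-j}$. This proves (a).

**Step 3: in case (b), the count locates the ladder.** Put $R(x)=2f(x)/K'$, so that $R(x)\le2^w\|x\|/b$. Let $J$ be the integer with
$$2^{J-1}\sigma<R(x)\le2^J\sigma.$$
If $j\ge J$, then $\|x+2^j\sigma u_i\|\ge R(x)-\|x\|\ge f(x)/K'$, so this point is not a success. If $j<J-w$, then $2^j\sigma<\|x\|/b$ and Eq. 4 applies. Therefore
$$\frac N\nu\min(m,J-w)\le n(x,\sigma)\le N\max(J,0).$$
With Eq. 6, this gives
$$\text{halving}\Rightarrow J\le a-1,\qquad\text{doubling}\Rightarrow J\ge a+1,\qquad\text{win}\Rightarrow w<J<m.\tag{9}$$

**Step 4: every win gains a factor $\eta$.** Take $j\in\mathbb Z$ with $2^j\sigma\in[s_x,2s_x]$. This scale contains a strictly better point, so $j<J$. Also $2^j\sigma\ge\|x\|/b$, so $j\ge J-w$. At a win, Eq. 9 yields $0\le j<m$. This scale is thus sampled, and $f(X_{t+1})\le\eta f(X_t)$.

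**Step 5: summing over iterations.** Let $H$, $D$ and $G$ count the halvings, doublings and wins before time $t$. Let $\Delta=\log_2(f(X_1)/f(X_t))$. Step 4 gives $G\le\Delta/\log_2(1/\eta)$.

A halving adds $1$ to $J$, a doubling subtracts $1$, and a win cannot increase $J$. By Eq. 9, $(J-a)_+$ never increases, and it drops by $1$ at each doubling. So $D\le(J_1-a)_+$. If $H\ge1$, then $J_t\le a$, and
$$a\ge\log_2\frac{R(X_t)}{\sigma_t}>J_1-1-\Delta+H-D.$$
Whether or not $H\ge1$, we get $H+D\le\Delta+1+|J_1-a|$. Since $t-1=H+D+G$, Eq. 8 follows. □

Rationality cannot be removed from (a), even under all the assumptions of [7]. Step 2 of the proof in [7] applies (D6) to every win, including wins outside the range of (D6), and the following example exploits this. Audet [3] showed that rationality of certain parameters is also needed in classical pattern search.

**Proposition 1:** *In dimension 2, there are a function, a pattern and thresholds satisfying Eq. 1 and (D2)–(D6), and a run of Alg. 1 with $\|X_t\|\ge1$ for all $t$.*

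**Proof:** Let $z_t=(\xi_t,(-1)^t)$, where $\xi_t\in(-1,1)$ and $\xi_t\equiv t\sqrt2\pmod2$. These points are distinct. Write $|x|$ for the sup norm, and define

- $f(x)=|x|+1$ if $|x|>1$;
- $f(z_t)=1+1/t$ for $t\ge1$;
- $f(x)=|x|$ elsewhere.

Then $|x|\le f(x)\le2|x|$, which gives Eq. 1. Moreover, $|x|<|y|$ implies $f(x)<f(y)$.

The pattern consists of the four short vectors $(\sqrt2,\pm2)$, $(\sqrt2-2,\pm2)$, and of four copies of $32\delta$ for each short vector $\delta$. Take $k_1=0$ and $k_2=5$.

There is one short vector per quadrant, and its coordinates have absolute values in $[1/2,2]$. So for $s\le|x|/4$, some short $\delta$ gives $|x+s\delta|\le|x|-s/2$. For $s>|x|$, every short $\delta$ gives $|x+s\delta|>|x|$. Since $|x|\le\|x\|\le2|x|$, conditions (D2)–(D5) hold with $(\beta_1,\dots,\beta_4)=(1/2,8,16,256)$. In the range of (D6), some offspring has value at most $f(x)-|x|/32\le\frac{63}{64}f(x)$.

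At the state $(z_t,1)$, exactly one offspring lies in $[-1,1]^2$, namely $z_{t+1}$. So $n=1$, and the run started at $(z_1,1)$ is $X_t=z_t$. □

## 4 Application to Polyak–Łojasiewicz Functions

Let $F(\kappa)$ be the set of functions $h$ with the following properties, for some $0<\mu\le L\le\kappa\mu$. First, $\frac\mu2\|x\|^2\le h(x)\le\frac L2\|x\|^2$ for all $x$. Second, each $x$ admits a vector $g$ with
$$\|g\|^2\ge2\mu h(x),\qquad h(x+z)\le h(x)+\langle g,z\rangle+\tfrac L2\|z\|^2\quad\text{for all }z.\tag{10}$$

Let $S(\kappa)$ be the set of smooth PL functions: $h$ has its unique minimum $h(0)=0$, its gradient is $L$-Lipschitz, and $\|\nabla h\|^2\ge2\mu h$, with $L/\mu\le\kappa$. Such functions satisfy $h(x)\ge\frac\mu2\|x\|^2$ [13], so $S(\kappa)\subset F(\kappa)$. For given $\mu$ and $L$, the conditions defining $F(\kappa)$ are preserved by finite minima. So $F(\kappa)$ also contains nonsmooth functions, for instance those whose sublevel sets are unions of ellipsoids.

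**Corollary:** *(a) Take the $d+1$ mutations $e_1,\dots,e_d,-\sum_ie_i$, with $k_1=0$ and $k_2=d+2$. For every $\kappa$, every run on every $h\in F(\kappa)$ has rate at least $c_d\,\kappa^{-3d/2}/\ln(2\kappa)$, where $c_d>0$ depends only on $d$. No pattern with $k\le d$ converges from every start, even on the sphere function.*

*(b) There is an absolute constant $C_0$ such that the following holds. Draw $N\ge C_0d$ independent uniform unit vectors, and let $\lambda=\min(\ln(N/d),d)$. With probability at least $1-e^{-d}$, for every $\kappa$, the ladder on this base with $C=\sqrt\kappa$, $b=3\kappa\sqrt d$ and $\nu=26$ satisfies*
$$h(X_t)\le h(X_1)\exp\Big(-\frac{\lambda\,(t-t_0)}{8\kappa d}\Big)\tag{11}$$
*simultaneously for all $h\in F(\kappa)$, all initial states and all $t\ge t_0$. Here $k=O(N\ln(2\kappa d))$ and $t_0=O\big(\ln(2\kappa d)+|\ln(\|X_1\|/\sigma_1)|\big)$.*

**Proof:** We apply the main theorem to $f=\sqrt h$, which satisfies Eq. 1 with $C=\sqrt\kappa$. Note that $\|g\|\ge\mu\|x\|$ in Eq. 10.

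**Step 1: the minimal pattern.** The $d+1$ vectors positively span $\mathbb R^d$. So there is $\alpha>0$ such that $\max_i\langle\delta_i,v\rangle\ge\alpha$ for all unit $v$. By Eq. 10, there is a success whenever $\sigma\le\alpha\|x\|/(\kappa d)$, which gives Eq. 2. Eq. 3 holds because $k_2>k$. Eq. 7 applies, with $Q$ of order $\kappa^{3/2}$ for fixed $d$.

If $k\le d$, some $v\ne0$ has $\langle\delta_i,v\rangle\ge0$ for all $i$. On the sphere function, the run started at $v$ never has a success.

**Step 2: a random base meets all large caps.** Let $u$ be uniform on the sphere, $v$ a unit vector and $1\le z\le\sqrt d$. Write $u$ as a normalized standard Gaussian vector. With probability at least $1/2$, the component of that vector orthogonal to $v$ has squared norm at most $2d$. Hence, with $\Phi$ the normal distribution function,
$$P\big(\langle u,v\rangle\ge z/(2\sqrt d)\big)\ge\Phi(-z)/2.$$
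For $z=1$, this exceeds $1/13$. For $z=\sqrt\lambda$, it is at least $\sqrt{d/N}/(11\sqrt{\ln(N/d)})$.

We use the relative Vapnik–Chervonenkis inequality [2] for half-spaces, whose VC-dimension is $d+1$. With $\hat P$ the empirical measure, it reads
$$\Pr\Big(\exists\text{ half-space }A:\ P(A)-\hat P(A)>\epsilon\sqrt{P(A)}\Big)\le4\Big(\frac{2eN}{d+1}\Big)^{d+1}e^{-N\epsilon^2/4}.$$
The right side is at most $e^{-d}$ for some $\epsilon^2=O((d/N)\ln(N/d))$. Outside this event, $P(A)\ge4\epsilon^2$ implies $\hat P(A)\ge P(A)/2$. For $C_0$ large, this covers both kinds of caps. So for every unit $v$,
$$\#\Big\{i;\ \langle u_i,v\rangle\ge\frac1{2\sqrt d}\Big\}\ge\frac N{26},\qquad\max_i\langle u_i,v\rangle\ge\theta:=\sqrt{\frac\lambda{4d}}.\tag{12}$$

**Step 3: checking Eqs. 4–5.** With $v=-g/\|g\|$, Eq. 10 gives
$$h(x+su_i)\le h(x)-s\|g\|\langle u_i,v\rangle+Ls^2/2.$$
Since $\|x\|/b\le\|g\|/(3L\sqrt d)$, the first part of Eq. 12 gives Eq. 4.

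Take $s_x=2\theta\|g\|/(3L)\ge\|x\|/b$. For $s\in[s_x,2s_x]$, the best direction decreases $h$ by at least
$$\frac{4\theta^2\|g\|^2}{9L}\ge\frac{8\theta^2}{9\kappa}h(x).$$
So Eq. 5 holds with $\ln(1/\eta)\ge4\theta^2/(9\kappa)$. Then $\Gamma\ge\theta^2/(4\kappa)$, and squaring Eq. 8 gives Eq. 11. □

## 5 Lower Bounds

### 5.1 Patterns Independent of the Conditioning

The exponential dependence on $d$ in Eq. 7 occurs for every rational pattern, even on smooth functions.

**Theorem 2:** *Let $d\ge3$, and fix a rational pattern and thresholds. There is a constant $C_1$ such that, for all $\kappa\ge C_1$, some run of Alg. 1 on some $h\in S(\kappa)$ satisfies*
$$\liminf_{t\to\infty}\frac{\ln\|X_t\|}t\ge-C_1\kappa^{-d/6}.$$

**Proof:** We first make the algorithm follow a long winding tube, in the spirit of long path problems [12]. We then build a smooth PL function that produces the same run. Let $\rho$ be a large even integer. Constants, including those in $O(\cdot)$ and $\asymp$, may depend on $d$, the pattern and the thresholds, but not on $\rho$.

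**Step 1: tangent balls prevent halving.** Suppose that some unit $v$ has $\#\{i;\langle\delta_i,v\rangle<0\}\le k_1$. Then the run from $v$ on $\|x\|^2$ never moves, and we are done.

Otherwise, by compactness, Eq. 2 holds on the sphere function for some $b\ge1$. Consequently, for any function, suppose that $x$ lies on the boundary of an open ball of radius $r$ made of strictly better points. Then there is no halving at $x$ when $\sigma\le r/b$.

**Step 2: a slow run in a tube.** In this step we use an orthonormal frame in which every coordinate of every nonzero $\delta_i$ has absolute value at least some $m_0>0$.

As $\rho$ is even, the back-and-forth path through the grid $\rho^{-1}\mathbb Z^d\cap[1,2]^d$ visits every vertex once, from $(2,\dots,2)$ to $(1,\dots,1)$. It has $Z=(\rho+1)^d-1$ edges. Concatenate its copies scaled by $2^{-i}$, $i\ge0$. This gives a self-avoiding curve $\gamma(\tau)$, $\tau\ge0$, parametrized with one edge per unit of $\tau$.

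Put $r(\tau)=\omega2^{-\tau/Z}/\rho$, for a small constant $\omega$. The *tube* is the union of the closed balls $\bar B(\gamma(\tau),r(\tau))$. For $x$ in the tube, let $\tau(x)$ be the largest $\tau$ whose ball contains $x$. Define $f_0(x)=2^{-\tau(x)/Z}$ on the tube, and $f_0=+\infty$ elsewhere. By continuity, $x$ is on the boundary of the ball of index $\tau(x)$, and all interior points of this ball are strictly better. So Step 1 applies.

Consider two edges that are neither equal nor consecutive, the earlier one in copy $i$. They are at distance at least $2^{-i-1}/\rho$. Indeed, either they are disjoint unions of edges of the grid of that mesh, or they lie in non-adjacent cubes. This distance is at least $1/(2\omega)$ times any radius along either edge.

Let $\Sigma=1+3/m_0$, and choose $\omega$ with $2+2\Sigma\max_i\|\delta_i\|<1/(2\omega)$. Let $x$ be in the tube, $r=r(\tau(x))$ and $\sigma\le2\Sigma r$. If $x'$ is a success, the previous paragraph shows that $\gamma(\tau(x))$ and $\gamma(\tau(x'))$ lie on equal or consecutive edges. Hence $\tau(x')\le\tau(x)+2$, and $r(\tau(x'))\in[r/2,r]$. Since $d\ge3$, these two centers share a coordinate. This forces $\sigma m_0\le2r$, so $\sigma<\Sigma r$.

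Run Alg. 1 on $f_0$ from a point of the tube. Write $r_t=r(\tau(X_t))$ and take $\sigma_1=r_1$. By induction,
$$\frac{r_t}{2b}\le\sigma_t\le2\Sigma r_t,\qquad\tau(X_t)\le\tau(X_1)+2t.$$
As $\|X_t\|\asymp2^{-\tau(X_t)/Z}$, we get $\liminf\ln(\|X_t\|)/t\ge-2\rho^{-d}$.

**Step 3: the sampled points are separated.** Let $P$ be the set of all iterates and offspring of this run, and let $q$ be a common denominator of the pattern. A point used at iteration $t$ has norm $\asymp\rho r_t$. In the original frame, it lies in $X_1+(s_t/q)\mathbb Z^d$, where $s_t=\min_{t'\le t}\sigma_{t'}\ge r_t/(2b)$. These lattices are nested. So, for some constant $c_1\in(0,1)$ and all distinct $p,p'\in P$,
$$\|p-p'\|\ge c_1\max(\|p\|,\|p'\|)/\rho.\tag{13}$$

For $p\in P$, put $\varphi(p)=f_0(p)^2$ if $p$ is in the tube. Otherwise, let $\varphi(p)$ be a large constant times $\|p\|^2$, so that $p$ is worse than each of its parents. Then $\varphi(p)\asymp\|p\|^2$, and every function equal to $\varphi$ on $P$ produces the same run.

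**Step 4: interpolation.** Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ near $0$. We will move each $p$ to a point $\hat p$ with $\|\hat p-p\|\le\epsilon\|p\|/\rho$, for a small constant $\epsilon$. The numbers $\beta_p=\ln(\varphi(p)/\|\hat p\|^2)$ are bounded, whatever these choices. Fix a constant $\Lambda\ge1$ that exceeds this bound times $\sup|\chi'|$.

Choose the $\hat p$ one at a time, so that the unit vectors of $\hat p$ and $\hat p'$ are at distance at least $\rho^{-3}$ whenever $p\neq p'$ and $|\ln(\|p\|/\|p'\|)|\le3\Lambda$. By Eq. 13, only $O(\rho^d)$ points $p'$ constrain a given $p$. They exclude a set of directions of measure $O(\rho^{d-3(d-1)})$, while the available directions have measure $\asymp\rho^{-(d-1)}$. Since $d\ge3$, the choice is possible for large $\rho$.

Define $h=H\circ\Psi$ and $h(0)=0$, where
$$\Psi(x)=x+\sum_p\chi\Big(\frac{3\rho\|x-p\|}{c_1\|p\|}\Big)(\hat p-p),$$
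$$H(x)=\|x\|^2\exp\Big[\sum_p\beta_p\,\chi\Big(\frac1\Lambda\ln\frac{\|x\|}{\|\hat p\|}\Big)\,\chi\Big(3\rho^3\Big\|\frac x{\|x\|}-\frac{\hat p}{\|\hat p\|}\Big\|\Big)\Big].$$
In each sum, the supports are disjoint. Hence $h=\varphi$ on $P$, and $h(x)\asymp\|x\|^2$.

For small $\epsilon$, we have $\|D\Psi-I\|\le1/2$ and $\|D^2\Psi(x)\|=O(\rho/\|x\|)$. The choice of $\Lambda$ gives $\langle\nabla H(x),x\rangle\ge H(x)$. Thus $\|\nabla h\|^2$ is at least a constant times $h$. Finally, $\|\nabla H(x)\|=O(\rho^3\|x\|)$ and $\|\nabla^2H\|=O(\rho^6)$, so $\nabla h$ is $O(\rho^6)$-Lipschitz. Taking $\rho\asymp\kappa^{1/6}$ concludes the proof. □

### 5.2 Arbitrary Patterns and Step-Size Rules

A *pattern method* with nonzero directions $u_1,\dots,u_N$ is a deterministic procedure of the following kind. At iteration $t$, it chooses a finite list of offspring on the lines $X_t+\mathbb Ru_i$, and learns which ones are successes. It then either stays, or moves to the best success (the first one in case of a tie). Its choices may depend on all past iterates and success sets. Alg. 1 is such a method, whatever the lengths of its mutations, its thresholds and $\sigma_1$.

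**Theorem 3:** *There are absolute constants $c,C_2>0$ with the following property. Let $d,\kappa\ge C_2$ and $d\le N\le e^{cd}$. For any $N$ directions there is a unit vector $X_1$ such that, for every pattern method started at $X_1$, some $h\in S(\kappa)$ gives*
$$h(X_t)\ge\tfrac12\,h(X_1)\exp\Big(-C_2\,\frac{t\ln(eN/d)}{\kappa d}\Big)\qquad\text{for all }t\le e^{cd}.$$

**Proof:** We build a narrow valley cut by barriers. Each barrier has a passage in a hidden direction, which takes many moves to reach. Hiding successive directions is a classical device; see [6], and [17] for first-order methods on PL functions. That fixed directions leave a poorly covered direction is also the idea behind [5]. All constants below are absolute.

**Step 1: poorly covered directions.** For a uniform unit $\xi\in\mathbb R^D$ and a fixed unit $y$, we have $P(|\langle\xi,y\rangle|>\epsilon)\le2e^{-D\epsilon^2/2}$. For small $c$ and large $d$, a union bound gives a unit $v$ with
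$$|\langle u_i,v\rangle|\le\theta\|\pi u_i\|\quad\text{for all }i,\qquad\theta=10^{-5},$$
where $\pi$ is the projection on $v^\perp$. We take $X_1=v$.

Let $T=\lfloor e^{cd}\rfloor$ and $\ell=\lfloor c'd/\ln(eN/d)\rfloor$. Choosing $c'$ and then $c$ small, we have $\ell\ge1$ and $T(eN/\ell)^\ell5^{\ell+1}\le e^{d/40}$. This implies:

(∗) *Given at most $T$ points of $v^\perp$, there is a unit $\xi\in v^\perp$ such that $|\langle y,\xi\rangle|\le\|y\|/2$ whenever $y$ is in the span of one of these points and $\ell$ of the $\pi u_i$.*

Indeed, take a $\frac12$-net with at most $5^{\ell+1}$ points in the unit sphere of each span. It suffices to have $|\langle y,\xi\rangle|\le1/4$ on these nets. Each net point fails with probability at most $2e^{-(d-1)/32}$, so a union bound applies.

**Step 2: the barriers.** Fix smooth $100$-periodic functions $a$ and $r$ such that:

- $2\le a\le100$, and $a(\tau)=3+\tau$ on $[0,80]$;
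- $0\le r\le4$, $r$ is nondecreasing on $[0,1]$, $r=4$ on $[1,70]$, and $r=0$ on $[80,100]$.

Let $\psi$ be the convolution of $z\mapsto z_+$ with a smooth even probability density supported in $[-1,1]$. Let $\xi_j\in v^\perp$, $j\in\mathbb Z$, be unit vectors, to be chosen later. For $\tau\in[100j,100j+100)$ and $Y\in v^\perp$, put $\gamma=r(\tau)\xi_j$ and
$$A=\|Y\|^2+a(\tau),\qquad B=4\|Y-\gamma\|^2,\qquad W=B-\psi(B-A).$$
Then $W=A$ if $B\ge A+1$, and $W=B$ if $B\le A-1$. In all cases $\min(A,B)-1\le W\le\min(A,B)$. It follows that $W\ge0$. We need three more facts.

*(W1) If $\|Y\|\ge12$, then $W=A$.* Indeed, $4(\|Y\|-4)^2\ge\|Y\|^2+101$.

*(W2) If $\nabla_YW=0$, then $\partial_\tau W=0$ or $\partial_\tau W\ge1/3$.* With $p=\psi'(B-A)\in[0,1]$, we have $\nabla W=p\nabla A+(1-p)\nabla B$. So $\nabla_YW=0$ gives $\gamma-Y=p\gamma/(4-3p)$.

If $p=0$, then $Y=\gamma$ and $\partial_\tau W=0$. If $p>0$, then $B>A-1\ge1$, which forces $r>0$ and $p>4/11$. Also $a<B+1\le65$, so $\tau-100j\in(0,62)$. On this interval $a'=1$ and $\partial_\tau B=8\langle\gamma-Y,r'\xi_j\rangle\ge0$. Hence $\partial_\tau W\ge p$.

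*(W3) Call $Y$ neutral if $|\langle Y,\xi_j\rangle|\le\|Y\|/2$. If $Y$ is neutral and $0\le\tau-100j\le28$, then $W=A$, except possibly when $\tau-100j\le1$ and $\|Y\|^2<5$.* Indeed, for neutral $Y$,
$$B\ge4(\|Y\|^2-r\|Y\|+r^2)\ge2\|Y\|^2+2r^2,$$
and this is at least $A+1$ in the stated cases.

**Step 3: the objective function.** Let $K$ be large, and write $x=sv+y$ with $y\perp v$. For $s\le0$, put $h=s^2+K\|y\|^2$. For $s>0$, put
$$\tau=200K\ln(1/s),\qquad Y=Ky/s,\qquad h=s^2\big(1+W(\tau,Y)/K\big).$$
Then $h>0$ away from $0$, and $h(v)=1$. Call $\{s>0,\ \|Y\|<12\}$ the *valley*.

For $s>0$, we have $h=s^2+K\|y\|^2+s^2V/K$, where $V=W-\|Y\|^2$. By (W1), $V$ and its derivatives of order at most two are bounded, and those involving $Y$ vanish for $\|Y\|\ge12$. By the chain rule, $s^2V/K$ has gradient $O(s)$ and Hessian $O(K)$. So $\nabla h$ is $O(K)$-Lipschitz on $\mathbb R^d$.

We check the PL inequality in three regions.

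- For $s\le0$, $\|\nabla h\|^2\ge4h$.
- For $s>0$ outside the valley, $\nabla_yh=2Ky$ and $h\le2K^2\|y\|^2$.
- In the valley, $h\le s^2(1+244/K)$ and $\nabla h=s\,\big(2-200\,\partial_\tau W+O(1/K),\ \nabla_YW\big)$.

By (W2), the vector $(2-200\,\partial_\tau W,\nabla_YW)$ never vanishes. Its norm is a fixed continuous function of $(\tau-100j,\langle Y,\xi_j\rangle,\|Y\|)$, which ranges over a compact set when $\|Y\|\le12$. So this norm has a positive absolute lower bound. Hence $h\in S(\kappa)$, for all choices of the $\xi_j$, when $K$ is a suitable constant times $\kappa$.

**Step 4: moves along the valley are short.** *Let $x$ be in the valley and $x'\in x+\mathbb Ru_i$. If $x'$ is in the valley, or if $h(x')\le h(x)$, then $s'>0$ and $|\tau(x')-\tau(x)|<1$.*

Put $D=\|y'-y\|/s$, so that $|s'/s-1|\le\theta D$. If $x'$ is in the valley, then $D<12(2+\theta D)/K$, so $D<30/K$. If $x'$ is outside the valley and $D\ge30/K$, then
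$$h(x')\ge s'^2+K\|y'\|^2\ge s^2\big(1-2\theta D+K(D-12/K)^2\big)\ge s^2(1+10D)>h(x).$$
So $D<30/K$ in both cases, and $|\tau(x')-\tau(x)|\le12000\,\theta<1$.

**Step 5: each barrier costs $\ell$ iterations.** Choose $\xi_j$ arbitrarily for $j<0$. At stage $j\ge0$, write $\bar\tau=\tau-100j$ and $E=j+K\ln h$. For $s>0$,
$$E=-\bar\tau/100+K\ln(1+W/K).$$
The induction hypothesis is as follows. The $\xi_i$ with $i<j$ are fixed, and there is a time $t_j\ge1+j\ell$ such that the history up to $X_{t_j}$ does not depend on the other $\xi_i$. At $X_{t_j}$ we have $s>0$, $\bar\tau\le0$ and $E\le10$. This holds for $j=0$, at time $1$. We stop as soon as $t_j>T$, and choose the remaining $\xi_i$ arbitrarily.

Let $\tilde h$ be obtained from $h$ by replacing $W$ with $A$ where $\bar\tau>0$, and put $\tilde E=j+K\ln\tilde h$. These functions depend only on the $\xi_i$ already fixed. Define the *gate* as $\{s>0,\ 0<\bar\tau\le1,\ \|Y\|^2<5\}$. In the gate, $W\le A<9$, so both $E$ and $\tilde E$ are below $9$.

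Call a point *confined* if $s>0$, $\bar\tau<20$ and $E\le10$. Since $K\ln(1+23/K)>15$, a confined point has $W<23$, and so lies in the valley. Suppose that $X_t$ is confined and that its offspring have neutral projections on $v^\perp$. Then:

1. Each offspring is outside the valley or has $\bar\tau<21$, by Step 4. Its value does not depend on the $\xi_i$ with $i>j$.
2. Each offspring outside the gate has $h=\tilde h$, by (W1) and (W3).
3. $X_{t+1}$ is confined. Indeed, it has $\bar\tau<21$ by Step 4, and a neutral point with $20\le\bar\tau<21$ has $W=A\ge23$, hence $E>10$.

Now continue the method from time $t_j$ on $\tilde h$, obtaining points $\tilde X_t$. Let $t^*$ be the first $t\in[t_j,T)$ with $\tilde E(\tilde X_{t+1})\le9$, or $t^*=T$ if there is none. Choose $\xi_j$ by applying (∗) to the points $\pi\tilde X_t$, $t_j\le t\le t^*$.

*The two runs coincide up to $X_{t^*}$.* Suppose that they agree up to a confined $X_t$, with $t<t^*$. Then $\tilde E(X_t)>9$, so $X_t$ is outside the gate and $h(X_t)=\tilde h(X_t)$. Its offspring are neutral. Those in the gate are successes for both functions, and the others have equal values. So both runs take the same decision. If they move, no offspring is in the gate, since $\tilde E(\tilde X_{t+1})>9$. They therefore move to the same point, which is confined.

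*If $t^*<T$, then $E(X_{t^*+1})\le9$.* This is clear if $E(X_{t^*})\le9$. Otherwise, both runs again see the same successes, so both move. The offspring $\tilde X_{t^*+1}$ has $E\le9$, whether or not it is in the gate. Hence so does the best offspring.

During iterations $t^*,\dots,t^*+\ell-1$, every offspring differs from $X_{t^*}$ by a combination of at most $\ell$ directions. It is therefore neutral. So the run stays confined up to time $t_{j+1}:=t^*+\ell$, with a history independent of the later $\xi_i$. Either $t_{j+1}>T$, or the induction hypothesis holds at stage $j+1$.

**Step 6: concluding.** Each $t\le T$ belongs to a stage $j\le t/\ell$ in which $X_t$ is confined. Hence
$$h(X_t)\ge s^2=e^{-\tau/(100K)}\ge e^{-(1+t/\ell)/K}.$$
Since $K\asymp\kappa$ and $\ell\asymp d/\ln(eN/d)$, the theorem follows. □

## 6 Discussion and Conclusion

Every function admitted by the assumptions of [7] is optimized at a linear rate by Alg. 1: with the original pattern if it is rational, and with its ladder in all cases. On PL functions, the two regimes differ widely. A fixed rational pattern guarantees a rate $\kappa^{-\Theta(d)}$ at best. A ladder guarantees a rate of order $\ln(N/d)/(\kappa d)$, and no pattern method with $N$ directions does better within the range of Theorem 3. We are not aware of earlier versions of these bounds.

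### 6.1 Extensions

The proof of part (b) of the main theorem uses the base one iteration at a time. The base may therefore change during the run, provided that Eqs. 4–5 hold with the same constants.

Step 1 of Theorem 2 also gives a geometric criterion. Assume Eq. 1, and that every $x\ne0$ lies on the boundary of an open ball of strictly better points, of radius at least a constant times $\|x\|$. Then the $d+1$ mutations of the Corollary satisfy Eqs. 2–3, and convergence is linear. This is a one-sided form of the curvature condition that [7] reports from Bergasse.

### 6.2 Limitations

The ladder needs an upper bound on $\kappa$. By Theorem 2, a rational pattern must depend on $\kappa$ to reach a rate of order $1/\kappa$ when $d\ge7$. We do not prove that $\ln\kappa$ scales are necessary, and our constants are large. There is also a gap between the exponents $d/6$ and $3d/2$.

Theorem 3 holds in high dimension and up to time $e^{cd}$. Unlike Theorem 2, it does not bound the rate as $t\to\infty$.

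With $N$ of order $d$, Eq. 11 costs $O(\kappa d^2\ln(\kappa d)\ln(1/\epsilon))$ evaluations after the initial $t_0$ iterations. Within its range, Theorem 3 shows that Alg. 1 cannot avoid the factor $\kappa d^2$. Fresh random sampling needs only order $\kappa d$ in expectation on smooth PL functions, and it does not need a unique optimum [11]. In return, a fixed pattern gives a guarantee for every run on every function of the family. Covariance adaptation and cumulative step-size adaptation are not covered.
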